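\documentclass[aps,prl,reprint]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\adj}{adj}

\begin{document}

\title{The Phase Cost of Asymmetry: Stability of Directed Laplacian Networks with Heterogeneous Nodes from Electrical Currents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the linear stability of networks with heterogeneous nodes and directed, adaptive, matrix-weighted Laplacian coupling. The Asymmetry Rayleigh Ratio handles such edges when the nodes are identical, and its estimates depend on the spectral gap. We remove both restrictions. Assuming that the undirected parts of the edge weights are jointly sectorial, we measure asymmetry along the electrical currents of the undirected network. We prove stability if, at every frequency, either the loop gain is small or this Asymmetry Current Coefficient is small compared with a local phase margin. For matrix-valued nodes the margin is measured by the singular angle, and we show that phases alone cannot suffice. At a fixed frequency, and in the worst case over nodes and asymmetries of a given size, the bound is also necessary on every such network, up to a factor that depends only on the conditioning of the individual edge weights. For positive scalar weights and a uniform bound on the relative asymmetry, it is exact to first order in the margin. As an application, diffusion with arbitrary nodal rates synchronizes under all stable direction-dependent edge perturbations of relative size $\varepsilon$ if $\varepsilon\ell\le1/3$, and can fail to do so if $\varepsilon\ell>2$. Here $\ell$ is the largest mean path length of a unit current.
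\end{abstract}

\maketitle

\paragraph{Introduction---}

Networked systems typically combine nodes that differ from each other with edges that have their own dynamics and act differently in the two directions. The theory of matrix phases \cite{phases,mixed} gives local stability conditions for heterogeneous nodes and heterogeneous adaptive edges as long as the edges are undirected \cite{WCQ,adaptive}. For directed graphs, Wang, Chen, and Qiu \cite{WCQ} use the essential phase of the Laplacian. This requires positive scalar weights multiplied by dynamics that depend only on the receiving node.

Kastendiek, Niehues, and Hellmann \cite{KNH} extended phase analysis to general directed, adaptive, and matrix-weighted edges. Their Asymmetry Rayleigh Coefficient (ARC) $\rho$ bounds by $\arcsin\rho$ the phase that asymmetry adds to the coupling, orthogonal to the synchronous states. They estimate $\rho$ through the spectral gap. The restriction to the orthogonal complement is justified there when the nodal transfer commutes with the projection onto synchronous states. For a block-diagonal transfer, this means that all nodes are identical. Thus heterogeneity, the main strength of the undirected theory, is lost in the directed case.

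In this paper, we prove a phase and gain condition that allows heterogeneous nodes and general directed edges at the same time, provided the undirected parts of the edges are jointly sectorial. It needs no projection, balance condition, or spectral gap, and it puts no bound on the ratios of nodal gains. Asymmetry enters through one number, computed from the electrical currents of the undirected network. A worst-case converse at each frequency shows that this number has the right order on every network, up to the conditioning of single edge weights.

Electrical quantities have appeared in robustness analysis before. Effective resistances give margins for symmetric perturbations of consensus networks \cite{ZB}, and related margins are known for digraphs \cite{MZ}. The quantity needed here is instead the $\ell^1$ length of a current, which has been studied in oblivious routing \cite{KM,SRS,FKPS}.

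We apply the results to diffusion and to the Kuramoto-Sakaguchi model, in both cases with heterogeneous nodes and direction-dependent edge dynamics. The proofs are in the appendix.

\paragraph{Laplacian coupling---}

Consider a connected graph with $N\ge2$ nodes and signals in $\mathbb C^d$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the largest singular value, and $\nabla_e\bm v=\bm v_n-\bm v_m$ for an edge $e=(n,m)$. The linearized system is
\begin{align}\label{eq:system}
\bm x=-\bm T(s)\bm L(s)\bm x,\quad
(\bm L\bm v)_n=\sum_{m\sim n}\bm M_{nm}(\bm v_n-\bm v_m),
\end{align}
with $\bm T=\bigoplus_n\bm T_n$. The blocks $\bm T_n(s)$ and $\bm M_{nm}(s)$ are proper rational $d\times d$ transfers without poles in $\Re s>0$, each minimally realized.

At a given $s$, choose undirected \textit{reference weights} $\bm M_e$ and numbers $\alpha_e$ with
\begin{align}\label{eq:budget}
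\|\bm M_{nm}-\bm M_e\|\le\alpha_e,\qquad\|\bm M_{mn}-\bm M_e\|\le\alpha_e.
\end{align}
The decomposition of \cite{KNH} corresponds to $\bm M_e=\bm M_e^u$ and $\alpha_e=\|\bm M^s_e\|$, where $\bm M_e^{u,s}=\frac12(\bm M_{nm}\pm\bm M_{mn})$.

Throughout, the reference weights are \textit{jointly sectorial}, as in the ARC estimates of \cite{KNH}. That is, there are an angle $\theta_0$ and numbers $\beta_e>0$ with
\begin{align}\label{eq:sectorial}
\Re\big(e^{-i\theta_0}\bm u^\dagger\bm M_e\bm u\big)\ge\beta_e|\bm u|^2\quad\text{for all }e,\bm u.
\end{align}
Their \textit{conditioning} is $\kappa:=\max_e\|\bm M_e\|/\beta_e\ge1$. It does not compare the strengths of different edges. Let $\bm U$ be the undirected Laplacian with weights $\bm M_e$. By \eqref{eq:sectorial}, the kernels of $\bm U$ and $\bm U^\dagger$ consist of the vectors that are constant across nodes.

\paragraph{The directed case---Asymmetry along currents---}

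Inject a unit current $\bm u\in\mathbb C^d$ at node $a$ and extract it at node $b$. The resulting potential solves $\bm U\bm h=(\bm e_a-\bm e_b)\otimes\bm u$ and is unique up to a constant. We define the \textit{Asymmetry Current Coefficient} (ACC) as
\begin{align}\label{eq:eta}
\eta:=\max_{a,b}\ \max_{|\bm u|=1}\ \sum_e\alpha_e|\nabla_e\bm h|.
\end{align}

For positive scalar reference weights $w_e$, the current flows downhill, so it is a convex combination of simple paths from $a$ to $b$. The sum in \eqref{eq:eta} is then the mean relative asymmetry collected along such a path. In particular,
\begin{align}\label{eq:path}
\eta\le\max_{\text{simple paths }\mathcal P}\ \sum_{e\in\mathcal P}\frac{\alpha_e}{w_e}.
\end{align}
For $\alpha_e=\varepsilon w_e$, we have $\eta=\varepsilon\ell$, where $\ell$ is the largest mean path length of a unit current. It lies between the diameter of the graph and $N-1$, whatever the weights. The appendix also gives a Cheeger-type estimate and an estimate for matrix weights.

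The ACC can be arbitrarily smaller than the exact ARC. Take a path of three nodes with $M_{12}=w(1+\varepsilon)$, $M_{21}=w(1-\varepsilon)$, $M_{23}=M_{32}=1$, and $w\ge1$. Then $\eta=\varepsilon$. Recall that $\rho$ is the maximum of $|\bm v^\dagger(\bm L-\bm U)\bm v|/|\bm v^\dagger\bm U\bm v|$ over $\bm v\perp\bm1$. The vector $\bm v=(1-w^{-1/2},1+w^{-1/2},-2)$ gives $\rho\ge\varepsilon\sqrt w/5$.

\paragraph{Linear stability from local margins---}

We say that the \textit{phase condition} holds at $s$ if there are an angle $\theta$ and a margin $\mu\in(0,1]$ with the following three properties.

(i) Every node satisfies
\begin{align}\label{eq:node}
\Re\big(e^{i\theta}\bm u^\dagger\bm T_n\bm u\big)\ge\mu\,|\bm u|\,|\bm T_n\bm u|\quad\text{for all }\bm u.
\end{align}

(ii) The edges satisfy one of two alternatives.
\begin{itemize}
\item[(a)] $d=1$, and $\Re[e^{-i\theta}(M_{nm}+M_{mn})]\ge\mu(|M_{nm}|+|M_{mn}|)$ on every edge. Set $\chi:=\eta$ if the reference weights all have the same phase, and $\chi:=2\eta/\sqrt3$ otherwise.
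\item[(b)] $d$ is arbitrary, and $\Re(e^{-i\theta}\bm u^\dagger\bm M_e\bm u)\ge0$ for all $e,\bm u$. Set $\chi:=73\kappa^2\eta$.
\end{itemize}

(iii) The margin dominates the asymmetry:
\begin{align}\label{eq:main}
\chi<\frac{\mu}{1+\mu}.
\end{align}

The \textit{gain condition} holds at $s$ if some operator norm of $\bm T\bm L$ is below one. A local sufficient form is $2\|\bm T_n\|\sum_m\|\bm M_{nm}\|<1$ for all $n$. Both conditions are evaluated on the imaginary axis, including $\infty$, with semicircular detours to the right of the imaginary poles of the blocks. All choices above may depend on $s$.

\begin{theorem}\label{thm:stable}
Suppose that, for all sufficiently small detours, every point of this contour satisfies the gain condition or the phase condition with jointly sectorial reference weights. Then \eqref{eq:system} has no eigenvalue in $\Re s\ge0$, except possibly at imaginary poles of the blocks. In particular, it is exponentially stable if all blocks are.

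Suppose in addition that $\bm T_n=\tilde{\bm T}_n/s$, that $\tilde{\bm T}_n$ and $\bm M_{nm}$ have no poles in $\Re s\ge0$, that each $\tilde{\bm T}_n(0)$ is invertible, and that the matrices $\tilde{\bm T}_n(0)$, $\bm M_{nm}(0)$ satisfy the phase condition. Then the network synchronizes: all $\bm x_n$ converge exponentially to a common constant.
\end{theorem}

For scalar signals, the phase condition holds if $\chi<1/2$ and all $1/T_n$ and $M_{nm}$ lie in a sector of opening
\begin{align}\label{eq:sector}
\Theta<\pi-2\arcsin\frac{\chi}{1-\chi}.
\end{align}
To see this, take $\mu=\cos(\Theta/2)$. In any dimension, $\eta=0$ recovers the undirected phase condition of \cite{KNH} for jointly sectorial edges, because every sectorial $\bm T_n$ has a positive margin.

For $d\ge2$, condition \eqref{eq:node} bounds the singular angle \cite{angle} of $e^{i\theta}\bm T_n$ by $\arccos\mu$. This is stronger than the same bound on its phases, and some such strengthening is unavoidable. Take two nodes with $\bm T_n=\bm P_n/s$, $\bm M_{12}=\mathrm{diag}(1,1+\varepsilon)$, and $\bm M_{21}=\mathrm{diag}(1,1-\varepsilon)$. For $\bm P_n=\bm u_n\bm u_n^\top$ with $\bm u_1=(1,1)^\top$ and $\bm u_2=(1,1+\varepsilon)^\top$,
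\begin{align}
\det(\bm P_1\bm M_{12}+\bm P_2\bm M_{21})=-\varepsilon^2(1+\varepsilon).
\end{align}
Hence $\bm x_1-\bm x_2$ has a growing mode for every $\varepsilon\in(0,1)$. The mode persists when a small positive multiple of $\bm I$ is added to each $\bm P_n$. All four matrices are then positive definite and have phase zero, while $\eta=\varepsilon$ is arbitrarily small.

\paragraph{The converse---Currents set the tolerated asymmetry---}

Every network loses a margin of the order of $\eta$ under a suitable asymmetry of the permitted size.

\begin{theorem}\label{thm:converse}
Fix jointly sectorial matrices $\bm M_e$, numbers $\alpha_e\ge0$, and a sector $\Sigma\subset\mathbb C\setminus\{0\}$ that contains its boundary rays and has opening $\pi-2\delta$, with $0<\delta\le\pi/2$. Suppose that $\eta>4\delta/\pi$. Then there are complex matrices with $\|\bm M_e^s\|\le\alpha_e$ and numbers $y_n\in\Sigma$ such that $\bm I+\bm T\bm L$ is singular for $\bm M_{nm}=\bm M_e+\bm M^s_e$, $\bm M_{mn}=\bm M_e-\bm M^s_e$, and $\bm T_n=\bm I/y_n$.

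If $d=1$, the $M_e$ have the same phase, and $\delta<\pi/2$, this also holds whenever $\eta>\tan\delta$.
\end{theorem}

These nodes satisfy \eqref{eq:node} with $\mu=\sin\delta$, and $4\delta/\pi\le2\mu$. Now fix reference weights as in (b), and consider all nodes obeying \eqref{eq:node} and all edges obeying \eqref{eq:budget}. The proof of Theorem~\ref{thm:stable} shows that $\bm I+\bm T\bm L$ is always invertible if $\eta<\mu/(146\kappa^2)$. By Theorem~\ref{thm:converse}, it can be singular if $\eta>2\mu$. The gap between these thresholds does not depend on the graph, on $N$, or on $d$.

For positive scalar reference weights, the leading constant is exact as well. Let $\alpha_e=\varepsilon w_e$ and $|\arg T_n|\le\pi/2-\delta$ with $0<\delta\le\pi/3$. Alternative (a) holds with $\theta=0$ and $\mu=\sin\delta$ for all $\varepsilon\le1/2$. The supremum $\varepsilon^\star$ of those $\varepsilon$ for which $\bm I+\bm T\bm L$ is always invertible therefore satisfies
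\begin{align}\label{eq:exact}
\frac{\sin\delta}{1+\sin\delta}\le\varepsilon^\star\ell\le\tan\delta.
\end{align}
Thus $\varepsilon^\star=(\delta/\ell)(1+O(\delta))$, uniformly over all weighted graphs.

\paragraph{New Stability Results---}

We now turn to two of the models in \cite{KNH}. We allow each direction of each edge its own dynamics,
\begin{align}\label{eq:edges}
M_{nm}(s)=w_e\big(1+\Delta_{nm}(s)\big),\quad\sup_\omega|\Delta_{nm}(i\omega)|\le\varepsilon.
\end{align}
Here $w_e>0$, $\varepsilon>0$, and the $\Delta_{nm}$ are stable real rational transfers that are otherwise arbitrary.

\paragraph{Asymmetric diffusion---}

Let $T_n=1/(\gamma_ns)$ with $\gamma_n>0$. On every connected weighted graph, we obtain the following.
\begin{itemize}
\item If $\varepsilon\ell\le1/3$, the network synchronizes for all $\gamma_n$ and all edges \eqref{eq:edges}.
\item If $\varepsilon\ell>2$, there are $\gamma_n$ and edges \eqref{eq:edges} with $\Delta_{mn}=-\Delta_{nm}$ for which it has an undamped oscillation.
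\end{itemize}

The second statement also shows that no universal threshold on $\rho$ can cover heterogeneous nodes. Take cubic expanders with unit weights and $\varepsilon=3/\ell$. Since $\ell$ is at least the diameter, $\varepsilon=O(1/\log N)$. The estimate $\rho\le\rho_1$ of \cite{KNH} gives $\rho\le3\varepsilon/\lambda_2$ at all frequencies, where $\lambda_2$ is the algebraic connectivity. So $\rho\to0$ as $N\to\infty$, and yet synchronization fails.

\paragraph{Kuramoto-Sakaguchi with Inertia---}

Let $T_n=1/(m_ns^2+\gamma_ns)$ with $m_n,\gamma_n>0$, and take edges \eqref{eq:edges} with $\varepsilon\ell\le1/3$. Define
\begin{align}\label{eq:psi}
\psi&:=\arcsin\varepsilon+2\arcsin\frac{\varepsilon\ell}{1-\varepsilon\ell}<\frac\pi2,\\
\omega_c&:=\cot\psi\,\min_n\frac{\gamma_n}{m_n}.
\end{align}
The network synchronizes if every node satisfies
\begin{align}\label{eq:KS}
2(1+\varepsilon)\sum_{e\ni n}w_e<\omega_c\sqrt{\gamma_n^2+m_n^2\omega_c^2}.
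\end{align}
Unlike the condition in \cite{KNH}, this needs neither a constant ratio $\gamma_n/m_n$ nor static edges. For any given positive damping, it holds once $\varepsilon$ is small enough.

\paragraph{Discussion---}

Local phase analysis extends to directed networks with heterogeneous nodes. Its worst-case cost is the asymmetry collected along electrical currents. Weak bottlenecks, which spoil spectral estimates, are harmless as long as the currents stay short.

For identical nodes, neither coefficient dominates the other. The three-node example favors $\eta$, while large sparse expanders favor $\rho$. The converse concerns the worst case, so a particular network can be stable well beyond \eqref{eq:main}. Finally, we have not optimized the factor $73\kappa^2$, and we do not know whether the dependence on $\kappa$ is necessary.

\appendix

\section{Estimates for the ACC}

\paragraph{Dual potentials:}
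Let $\bm b_e\in\mathbb C^d$ satisfy $|\bm b_e|\le\alpha_e$. The functional $\bm h\mapsto\sum_e\bm b_e^\dagger\nabla_e\bm h$ vanishes on $\ker\bm U$. Hence there is a vector $\bm p$, unique up to a constant, with
\begin{align}\label{eq:dual}
\bm p^\dagger\bm U\bm h=\sum_e\bm b_e^\dagger\nabla_e\bm h\quad\text{for all }\bm h.
\end{align}
Inserting the potentials from \eqref{eq:eta} gives $|\bm p_a-\bm p_b|\le\eta$ for all nodes $a,b$. By Jung's theorem, a subset of $\mathbb R^k$ of diameter at most $\eta$ lies in a ball of radius $\eta\sqrt{k/(2k+2)}$. After subtracting a constant, we therefore have $|\bm p_n|\le\eta/\sqrt2$. The bound improves to $\eta/\sqrt3$ for complex scalars and to $\eta/2$ for real scalars.

Write $\|\bm f\|_1=\sum_n|\bm f_n|$. For $d=1$ and $\chi$ as in (a), we claim that
\begin{align}\label{eq:l1}
\sum_e\alpha_e|\nabla_e\bm h|\le\frac\chi2\|\bm U\bm h\|_1\quad\text{for all }\bm h\in\mathbb C^N.
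\end{align}
Choose $b_e$ of modulus $\alpha_e$ and parallel to $\nabla_e\bm h$. Then \eqref{eq:dual} proves the claim for $\chi=2\eta/\sqrt3$. If the reference weights have a common phase, we may take $\bm U$ real, and the same argument gives $\chi=\eta$ for real $\bm h$. For complex $\bm h$, apply the real inequality to $\Re(e^{i\varphi}\bm h)$ and average over $\varphi$. Both sides acquire the same factor $2/\pi$.

\paragraph{A weighted inequality:}
For matrix weights, we need a weighted version of \eqref{eq:l1}. Its proof uses the cutoff method behind Caccioppoli's inequality for elliptic systems.

\begin{lemma}\label{lem:weighted}
For any $\bm v$, set
\begin{align*}
X&:=\sum_{e=(n,m)}\alpha_e(|\bm v_n|+|\bm v_m|)|\nabla_e\bm v|,\\
H&:=\sum_n|\bm v_n|\,|(\bm U\bm v)_n|.
\end{align*}
Then $X\le73\kappa^2\eta H$.
\end{lemma}

\begin{proof}
Put $r:=\eta/\sqrt2$ and $E:=\sum_e\beta_e|\nabla_e\bm v|^2$. By \eqref{eq:sectorial}, $E\le|\bm v^\dagger\bm U\bm v|\le H$. Orient each edge $e=(n,m)$ so that $|\bm v_n|\ge|\bm v_m|$. For a level $t>0$, define
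\begin{align*}
\zeta_n:=\Big(1-\frac{|\bm v_n|^2}{t^2}\Big)_+,\quad f_n:=1-\zeta_n^2,\quad\bar\zeta_e:=\frac{\zeta_n+\zeta_m}2.
\end{align*}
Products such as $f\bm v$ are taken node by node. All integrals run over $t\in(0,\infty)$. We have
\begin{gather}
\int f_n\,dt=\tfrac83|\bm v_n|,\qquad\int|\nabla_ef|\,dt\le\tfrac83|\nabla_e\bm v|,\label{eq:int1}\\
\int t\,|\nabla_e\zeta|^2dt\le2|\nabla_e\bm v|^2.\label{eq:int2}
\end{gather}
The first formula is a direct integration. The second follows because $f_n$ is nondecreasing in $|\bm v_n|$. The third follows from Minkowski's inequality, because $\partial_x(1-x^2/t^2)_+$ has squared norm $\int_x^\infty4x^2t^{-3}dt=2$ in $L^2(t\,dt)$ for every $x>0$.

Set $\bm b_e:=\alpha_e\nabla_e\bm v/|\nabla_e\bm v|$ if $|\bm v_n|\ge t$ and $\nabla_e\bm v\ne0$, and $\bm b_e:=0$ otherwise. Let $\bm p$ satisfy \eqref{eq:dual} with $|\bm p_k|\le r$ at all nodes $k$. We can take $\bm p$ piecewise constant in $t$ and zero for large $t$. Define
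\begin{align*}
G_t&:=\kappa\sum_e\beta_e\bar\zeta_e|\nabla_e\zeta|\,|\nabla_e\bm p|,&G&:=\int tG_t\,dt,\\
P_t&:=\sum_e\beta_e\bar\zeta_e^2|\nabla_e\bm p|^2,&P&:=\int tP_t\,dt.
\end{align*}
Both integrals are finite.

First insert $\bm h=f\bm v$ into \eqref{eq:dual}. On edges with $\bm b_e\ne0$ we have $f_n=1$, so
\begin{align*}
\nabla_e(f\bm v)=\tfrac{1+f_m}2\nabla_e\bm v+\tfrac{1-f_m}2(\bm v_n+\bm v_m).
\end{align*}
Since $\Re[(\nabla_e\bm v)^\dagger(\bm v_n+\bm v_m)]\ge0$, this gives $\Re[\bm b_e^\dagger\nabla_e(f\bm v)]\ge\frac{1+f_m}2\alpha_e|\nabla_e\bm v|$ for $t\le|\bm v_n|$. Using $f_m\ge0$, and $f_m=1$ for $t\le|\bm v_m|$, we obtain
\begin{align}\label{eq:lower}
\int\Re\big[\bm p^\dagger\bm U(f\bm v)\big]dt\ge\frac X2.
\end{align}
On the other hand, the product rule $\nabla_e(f\bm v)=f_n\nabla_e\bm v+(\nabla_ef)\bm v_m$ and its analogue for $f\bm p$ yield
\begin{align*}
&\bm p^\dagger\bm U(f\bm v)=(f\bm p)^\dagger\bm U\bm v\\
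&\quad+\sum_e(\nabla_ef)\big[(\nabla_e\bm p)^\dagger\bm M_e\bm v_m-\bm p_m^\dagger\bm M_e\nabla_e\bm v\big].
\end{align*}
Here $|\nabla_ef|=2\bar\zeta_e|\nabla_e\zeta|$, which vanishes unless $|\bm v_m|<t$. The terms containing $\nabla_e\bm p$ therefore sum to at most $2tG_t$ in modulus. We bound the other terms by $|\bm p_k|\le r$ and \eqref{eq:int1}. With \eqref{eq:lower}, this gives
\begin{align}\label{eq:XG}
\frac X2\le\frac83r(H+\kappa E)+2G.
\end{align}

Next insert $\bm h=\zeta^2\bm p$ into \eqref{eq:dual}. On edges with $\bm b_e\ne0$ we have $\zeta_n=0$. So the right side has modulus at most $r\sum_e\alpha_e|\nabla_e\zeta|^2$. For the left side, use
\begin{align*}
\nabla_e(\zeta^2\bm p)=\tfrac{\zeta_n^2+\zeta_m^2}2\nabla_e\bm p+\bar\zeta_e(\nabla_e\zeta)(\bm p_n+\bm p_m).
\end{align*}
By \eqref{eq:sectorial}, $\Re[e^{-i\theta_0}\bm p^\dagger\bm U(\zeta^2\bm p)]\ge P_t-2rG_t$. Multiply by $t$ and integrate. From \eqref{eq:int2} and $\sum_e\alpha_e|\nabla_e\bm v|^2\le X$, we get $P\le2r(G+X)$. The Cauchy-Schwarz inequality and \eqref{eq:int2} now give
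\begin{align*}
G^2\le2\kappa^2EP\le4r\kappa^2E\,(G+X).
\end{align*}
By the AM-GM inequality, $G\le9r\kappa^2E+(G+X)/9$, that is, $8G\le81r\kappa^2E+X$. Inserting this into \eqref{eq:XG} yields
\begin{align*}
X\le\tfrac{32}3r(H+\kappa E)+81r\kappa^2E\le\tfrac{307}3r\kappa^2H.
\end{align*}
Finally, $307/(3\sqrt2)<73$.
\end{proof}

\paragraph{Bounds from the graph:}
Let $R$ be the largest effective resistance for the conductances $\beta_e$. For a potential $\bm h$ in \eqref{eq:eta}, the energy $E=\sum_e\beta_e|\nabla_e\bm h|^2$ obeys $E\le|\bm h_a-\bm h_b|\le\sqrt{RE}$. Hence $E\le R$, and for all jointly sectorial matrix weights
\begin{align}
\eta^2\le R\sum_e\alpha_e^2/\beta_e.
\end{align}

For positive scalar weights, let $\vol A$ be the sum of the weighted degrees in $A$. Let $\mathcal V$ be the total volume and $d_{\min}$ the smallest weighted degree. Let $\Phi$ be the least ratio of boundary weight to volume among nonempty sets of volume at most $\mathcal V/2$. Then
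\begin{align}\label{eq:cheeger}
\ell\le\frac4\Phi\log_2\frac{\mathcal V}{d_{\min}}.
\end{align}
Up to the constant, this is the bound of \cite{FKPS}, stated there for adjacent $a,b$. We include a version of their level-set argument for arbitrary pairs.

For $k\ge1$, let $t_k$ be the least $t$ with $\vol\{h>t\}\le2^{-k}\mathcal V$. Let $g$ be $h$ clipped to $[t_k,t_{k+1}]$, and put $D=t_{k+1}-t_k$ and $\Lambda=\sum_ew_e|\nabla_eg|$. We have
\begin{align*}
\sum_ew_e|\nabla_eg|^2\le\sum_ew_e\nabla_eg\,\nabla_eh=g_a-g_b\le D.
\end{align*}
Every edge with $\nabla_eg\neq0$ meets $\{h>t_k\}$, so $\Lambda^2\le2^{-k}\mathcal VD$. Integrating over the level sets of $g$ gives $\Lambda\ge\Phi2^{-k-1}\mathcal VD$. Hence $\Lambda\le2/\Phi$. At most $\log_2(\mathcal V/d_{\min})$ of these intervals have positive length. Together with those for $-h$, they cover the range of $h$, which proves \eqref{eq:cheeger}.

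\section{Proof of the stability condition}

\begin{lemma}\label{lem:rigid}
Assume (ii) and (iii). If
\begin{align}\label{eq:cone}
\Re\big[e^{-i\theta}\bm v_n^\dagger(\bm L\bm v)_n\big]\le-\mu|\bm v_n|\,|(\bm L\bm v)_n|
\end{align}
for all $n$, then $\bm v$ is constant.
\end{lemma}

\begin{proof}
Multiplying all weights by $e^{-i\theta}$, we may assume $\theta=0$. Put $Z:=\sum_n|\bm v_n|\,|(\bm L\bm v)_n|$, so that $\Re(\bm v^\dagger\bm L\bm v)\le-\mu Z$.

In case (b), take $X$ and $H$ from Lemma~\ref{lem:weighted}. By \eqref{eq:budget},
\begin{align*}
\sum_n|\bm v_n|\,|((\bm L-\bm U)\bm v)_n|\le X.
\end{align*}
This gives $H\le Z+X$. Since $\Re(\bm v^\dagger\bm U\bm v)\ge0$, it also gives $\mu Z\le X$. Therefore $H\le(1+1/\mu)X\le(1+1/\mu)\chi H$. By \eqref{eq:main}, $H=0$. So $\bm v^\dagger\bm U\bm v=0$, and $\bm v$ is constant.

In case (a), we apply \eqref{eq:l1} to the complex squares $q_n:=v_n^2$. Set
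\begin{align*}
X'&:=\sum_e\alpha_e|\nabla_e\bm q|=\sum_e\alpha_e|v_n+v_m|\,|\nabla_e\bm v|,\\
Q&:=Z+\frac12\sum_e(|M_{nm}|+|M_{mn}|)|\nabla_e\bm v|^2.
\end{align*}
We have $|M_e^s|\le\alpha_e$ and
\begin{align*}
\bm v^\dagger\bm L\bm v=\sum_e\Big[M^u_e|\nabla_e\bm v|^2+M_e^s\,\overline{(v_n+v_m)}\,\nabla_e\bm v\Big].
\end{align*}
Taking real parts gives $\mu Q\le X'$. The carr\'e du champ identity
\begin{align*}
(\bm L\bm q)_n=2v_n(\bm L\bm v)_n-\sum_mM_{nm}(v_n-v_m)^2
\end{align*}
holds for complex weights and gives $\|\bm L\bm q\|_1\le2Q$. Also, $\|(\bm L-\bm U)\bm q\|_1\le2X'$. By \eqref{eq:l1},
\begin{align*}
X'\le\chi(Q+X')\le\chi(1+1/\mu)X'.
\end{align*}
Hence $X'=Q=0$. On each edge, either $\nabla_e\bm v$ or both weights vanish, so $\bm L\bm v=0$. Applying \eqref{eq:l1} to $\bm v$ now gives $\|\bm U\bm v\|_1\le2\sum_e\alpha_e|\nabla_e\bm v|\le\chi\|\bm U\bm v\|_1$. Thus $\bm U\bm v=0$.
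\end{proof}

\paragraph{Eigenvalues away from the poles:}
We use the usual homotopy of mixed gain and phase theorems \cite{mixed}. Let $s$ lie on the contour, let $\tau\in(0,1]$, and suppose $\bm v=-\tau\bm T\bm L\bm v$. Under the gain condition, $\bm v=0$. Under the phase condition, \eqref{eq:node} with $\bm u=-\tau(\bm L\bm v)_n$ gives \eqref{eq:cone}. Then $\bm v$ is constant, so $\bm L\bm v=0$ and again $\bm v=0$.

Thus $\det(\bm I+\tau\bm T\bm L)$ has no zero on the contour for $\tau\in[0,1]$. At $s=\infty$, this says that the loop is well posed. The determinant is holomorphic on the closed region of the Riemann sphere to the right of the contour. By the argument principle, its number of zeros there is independent of $\tau$, and it has none at $\tau=0$. Up to a nonzero constant, the characteristic polynomial of \eqref{eq:system} is $\det(\bm I+\bm T\bm L)$ times the characteristic polynomials of the blocks. Shrinking the detours proves the first part of Theorem~\ref{thm:stable}.

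\paragraph{The zero eigenvalue:}
Let $\bm J:=\bm1\otimes\bm I_d$, and let $\bm V$ be the inclusion of the vectors that vanish at a fixed node $b$. Since $\bm L\bm J=0$ and $\det[\bm J,\bm V]=\pm1$, every matrix $\bm K$ satisfies
\begin{align}\label{eq:det}
\det(s\bm K+\bm L)=\pm s^d\det[\bm K\bm J,(s\bm K+\bm L)\bm V].
\end{align}
In the second part of the theorem, the blocks have $Nd$ poles at zero in total. Near zero, the characteristic polynomial is therefore a nonvanishing multiple of \eqref{eq:det} with $\bm K=\tilde{\bm T}(s)^{-1}$.

We show that $[\bm K\bm J,\bm L\bm V]$ is invertible at $s=0$. Suppose $\bm K\bm J\bm c+\bm L\bm h=0$ with $\bm h_b=0$. If $\bm c\ne0$, put $\bm v=\bm J\bm c+\sigma\bm h$ with $\sigma>0$. Then $(\bm L\bm v)_n=-\sigma\bm K_n\bm c\ne0$. By \eqref{eq:node},
\begin{align*}
\Re(e^{-i\theta}\bm c^\dagger\bm K_n\bm c)\ge\mu|\bm c|\,|\bm K_n\bm c|.
\end{align*}
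For small $\sigma$, the vector $\bm v$ thus satisfies \eqref{eq:cone} with a slightly smaller margin, for which (ii) and (iii) still hold. Lemma~\ref{lem:rigid} gives $\bm L\bm v=0$, a contradiction. So $\bm c=0$ and $\bm L\bm h=0$, and the lemma gives $\bm h=0$.

The zero eigenvalue therefore has algebraic multiplicity $d$. The equilibria with equal $\bm x_n$ provide $d$ independent eigenvectors, and all other eigenvalues have negative real part. This proves Theorem~\ref{thm:stable}.

\section{Proof of the converse}

Suppose that the conclusion of Theorem~\ref{thm:converse} fails. Let $a,b,\bm u,\bm h$ attain the maximum $\eta>0$ in \eqref{eq:eta}. Choose $\bm b_e$ of length $\alpha_e$ and parallel to $\nabla_e\bm h$, with $\bm b_e=0$ where $\nabla_e\bm h=0$.

\paragraph{Reduction to two nodes:}
Take any $\bm M_e^s$ with $\|\bm M_e^s\|\le\alpha_e$, and let $\bm L_t$ have the weights $\bm M_e\pm t\bm M_e^s$. Fix $y_a,y_b\in\Sigma$. For $\sigma\ge0$, let $\bm K_\sigma$ be block diagonal, with $y_a\bm I$ at $a$, $y_b\bm I$ at $b$, and $\sigma y_a\bm I$ elsewhere. By assumption, $\det(\sigma\bm K_\sigma+\bm L_t)\ne0$ for $\sigma>0$ and all complex $t$ with $|t|<1$. Divide by $\sigma^d$ and let $\sigma\to0$. By \eqref{eq:det}, the limit is, up to sign,
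\begin{align*}
F(t):=\det[\bm K_0\bm J,\bm L_t\bm V].
\end{align*}
Put $\bm C_t:=\bm V^\top\bm L_t\bm V$. Replacing block row $b$ by the sum of all block rows shows that $F(0)=\pm(y_a+y_b)^d\det\bm C_0$. This is nonzero by \eqref{eq:sectorial} and $\delta>0$. By Hurwitz's theorem, $F$ has no zero in $|t|<1$.

\paragraph{General weights:}
Choose $\bm M_e^s=\bm u\bm b_e^\dagger$, and define $\bm c$ by $\bm c^\dagger\bm z=\sum_e\bm b_e^\dagger\nabla_e(\bm V\bm z)$. Then $\bm J^\top\bm L_t\bm V=2t\,\bm u\bm c^\dagger$. The same row operation, a Schur complement, and the rank-one determinant formula give
\begin{align*}
\pm F(t)&=\det\begin{bmatrix}(y_a+y_b)\bm I&2t\,\bm u\bm c^\dagger\\y_a\,\bm e_a\otimes\bm I&\bm C_t\end{bmatrix}\\
&=(y_a+y_b)^{d-1}\big(y_ag(t)+y_b\big)\det\bm C_t,
\end{align*}
where
\begin{align*}
g(t):=1-2t\,\frac{\bm c^\dagger\adj(\bm C_t)(\bm e_a\otimes\bm u)}{\det\bm C_t}.
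\end{align*}
This rational function does not depend on $y_a,y_b$. Since $\bm V\bm C_0^{-1}(\bm e_a\otimes\bm u)$ equals $\bm h$ up to a constant, we have $g(0)=1$ and $g'(0)=-2\eta$.

On the unit disk, $g$ omits all values $-y_b/y_a$. These are all nonzero numbers with $|\arg|\ge2\delta$. A nonconstant rational function is an open map, so $g$ also omits $0$ and $\infty$. Hence $g^{\pi/(4\delta)}$ is holomorphic on the disk, has positive real part, and equals one at zero. By the Schwarz lemma, its derivative at zero has modulus at most two. This gives $\eta\le4\delta/\pi$, which proves the first statement.

\paragraph{Scalar weights with a common phase:}
After a rotation, we may assume $M_e>0$ and $u=1$, so the $b_e$ are real. Let $\bm p$ be the real solution of \eqref{eq:dual} with $p_a=-p_b=\eta/2$. Suppose that $t_0:=\tan\delta/\eta<1$, and set
\begin{align*}
z_n:=1+2it_0p_n,\qquad M_e^s:=-\frac{2ib_e}{z_n+z_m}.
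\end{align*}
Then $|M_e^s|\le\alpha_e$. For every $\bm v$, \eqref{eq:dual} gives
\begin{align*}
\bm z^\top\bm L_{t_0}\bm v=\sum_e\big[2it_0b_e+t_0M_e^s(z_n+z_m)\big]\nabla_e\bm v=0.
\end{align*}
The numbers $z_a,z_b=1\pm i\tan\delta$ have equal modulus and phases $\pm\delta$. Take $y_a,y_b$ of modulus one on the two boundary rays of $\Sigma$, with $y_a/y_b=e^{i(\pi-2\delta)}$. Then $z_ay_a+z_by_b=0$. So $\bm z^\top$ annihilates $[\bm K_0\bm J,\bm L_{t_0}\bm V]$ and $F(t_0)=0$, a contradiction. This proves Theorem~\ref{thm:converse}.

\section{Calculations for diffusion and Kuramoto-Sakaguchi}

\paragraph{Sufficiency:}
Take the reference weights $w_e$ and $\alpha_e=\varepsilon w_e$, so that $\chi=\varepsilon\ell$. By the maximum principle, $|\Delta_{nm}(s)|\le\varepsilon$ in $\Re s\ge0$. Hence \eqref{eq:budget} holds there, and $|\arg M_{nm}(s)|\le\arcsin\varepsilon$. Since $\ell\ge1$, we have $\psi\le\arcsin\frac13+\frac\pi3<\frac\pi2$.

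Let $s\neq0$ lie in the closed first quadrant with $|s|<\omega_c$. Then
\begin{align*}
0\le\arg\frac1{T_n(s)}\le\frac\pi2+\arctan\frac{m_n|s|}{\gamma_n}<\pi-\psi.
\end{align*}
All $1/T_n$ and $M_{nm}$ thus lie in a sector of opening less than $\pi-\psi+\arcsin\varepsilon$, which is \eqref{eq:sector}. The fourth quadrant is symmetric. The positive numbers $\tilde T_n(0)=1/\gamma_n$ and the weights $M_{nm}(0)$ satisfy \eqref{eq:sector} as well. For $s=i\omega$ with $|\omega|\ge\omega_c$, \eqref{eq:KS} implies the local gain condition. Theorem~\ref{thm:stable} now gives synchronization.

For diffusion, $m_n=0$. The phase argument then covers every finite point of the contour, and $\bm T(\infty)=0$.

\paragraph{Necessity for diffusion:}
Let $\varepsilon\ell>2$. Apply Theorem~\ref{thm:converse} with $\delta=\pi/2$ and $\Sigma=i(0,\infty)$. Its proof, with $u=1$, uses only the asymmetries $tb_e$ with $|t|<1$ and real $b_e$ satisfying $|b_e|\le\varepsilon w_e$. So one of these makes $\bm I+\bm T\bm L$ singular for some $y_n=i\gamma_n$ with $\gamma_n>0$.

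If $t$ is real, put $f(s):=t$. Otherwise, choose the sign and $\lambda>0$ in $f(s):=\pm|t|(\lambda-s)/(\lambda+s)$ so that $f(i)=t$. The transfers $\Delta_{nm}=-\Delta_{mn}=f(s)\,b_e/w_e$ satisfy \eqref{eq:edges}, and the resulting network has the eigenvalues $\pm i$.

\end{document}
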